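# On Optimal Preconditioning for Pattern Recovery of the Fused Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a preconditioned fused Lasso can recover the locations and directions of the jumps of a blocky signal. The guarantee of Qian and Jia (2012), based on the Puffer Transformation, needs jumps of order $\sigma\sqrt{\log n}$ however long the blocks are. We introduce preconditioners built from lagged differences and prove a non-asymptotic bound that contains theirs. For $s$ jumps and blocks of length at least $L$, jumps of order $\sigma\sqrt{\log (2s)+(\log n)/L}$ suffice. We then prove two optimality results. First, when $\log s=o(L\log n)$, the sharp threshold on the squared jump size over *all* preconditioners is $\sigma^2\max\{8\log s,\,4(\log n)/L\}$, and our preconditioners attain it. Second, for moderately long blocks we find the exact minimax probability of pattern recovery over *all* estimators. Our estimator, a single convex program with no post-processing, attains this probability.

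## 1. Introduction

Suppose that we observe $Y=(y_1,\dots,y_n)^T$ from the model

$$y_i=\mu_i^*+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$ and $\mu^*$ is piecewise constant. Let $\Delta$ be the difference matrix, $(\Delta\mu)_j=\mu_{j+1}-\mu_j$, and put $\theta^*=\Delta\mu^*$. The jumps form the set $S=\{j:\theta_j^*\ne0\}$, and the maximal intervals on which $\mu^*$ is constant are the blocks. The Fused Lasso Signal Approximator (FLSA; Tibshirani et al., 2005), with its sparsity penalty set to zero, minimizes $\frac12\|Y-\mu\|_2^2+\lambda\|\Delta\mu\|_1$.

**Definition 1 (Pattern Recovery).** An estimator $\hat\theta$ recovers the pattern, written $\hat\theta=_s\theta^*$, if $\operatorname{sign}(\hat\theta_j)=\operatorname{sign}(\theta_j^*)$ for all $j$. When $\hat\theta$ is defined as a minimizer, we also require the minimizer to be unique.

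The FLSA is unreliable for this task when two successive jumps have the same direction (Qian and Jia, 2012; Rojas and Wahlberg, 2014). Qian and Jia therefore rewrote it as a Lasso and applied the Puffer Transformation of Jia and Rohe (2015). Their main theorem (Theorem 6) states that, if every jump has size at least $2\lambda$, the resulting estimator fails with probability at most

$$2n\exp\{-\lambda^2/(8\sigma^2)\}. \tag{2}$$

This estimator soft-thresholds $\Delta Y$, so it never averages within a block; see Rohe (2015) and Lin et al. (2016). Later remedies modify the path algorithm of the FLSA (Son and Lim, 2019), or filter its output to locate the jumps approximately (Lin et al., 2016; Zhang, 2019). We ask instead how much a better preconditioner can achieve.

Let $\Theta=\Theta(n,s,L,a)$ be the set of signals with at most $s$ jumps, all of size at least $a$, and with all blocks of length at least $L$.

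**Definition 2 (Optimal Recovery Probabilities).** $P_{\rm all}$ is the supremum of $\inf_{\mu^*\in\Theta}P(\hat\theta=_s\theta^*)$ over all estimators. $P_{\rm pre}$ is the same supremum over all preconditioned fused Lasso estimators (3) below. The preconditioner and $\lambda$ may depend on $(n,s,L,a,\sigma)$, but not on the data.

Write $\bar\Phi$ for the standard normal upper tail. We prove three results.

* A non-asymptotic bound improves (2) for every signal. For long blocks it replaces the factor $n$ by a multiple of $s$ (Theorem 3).
* The sharp threshold for $P_{\rm pre}\to1$ is $a^2=\sigma^2\max\{8\log s,\,4(\log n)/L\}$, provided that the maximum diverges and $\log s=o(L\log n)$ (Theorem 5).
* If $L/\log^2(2s)\to\infty$ and $\liminf a^2L/(\sigma^2\log n)>4$, then both $P_{\rm pre}$ and $P_{\rm all}$ equal
$$\exp\Big\{-2s\sum_{k\ge1}\frac1k\,\bar\Phi\Big(\frac{a\sqrt k}{2\sigma}\Big)\Big\}+o(1).$$
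This is our main theorem (Theorem 6).

The closest earlier results concern other kinds of procedures. The localization bounds of Verzelen et al. (2023) and Cho and Kirch (2022) give exact recovery at the same rate, up to constant factors, by penalized segmentation or multiscale scanning. Ke, Jin and Fan (2014) find the sharp exponent of the Hamming risk for randomly placed jumps, with no constraint on the block lengths.

The random walk behind our formula describes the maximum likelihood estimate of one change point (Hinkley, 1970). Loader (1996) obtained the same limit from one-sided kernels that do not vanish at the origin, and this mechanism reappears in our Lemma 3. Lu, Banerjee and Michailidis (2017) give random walk approximations for a growing number of jumps, using a two-stage method and blocks of length polynomial in $n$. Kelner et al. (2021) prove lower bounds for all preconditioners of a different kind, which change the basis in the penalty. To our knowledge, neither the threshold over all preconditioners nor the exact minimaxity of a total variation estimator was known.

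Section 2 introduces the preconditioners. Section 3 gives the lower bounds, and Section 4 shows that they are attained. Section 5 evaluates the bounds on examples, and Section 6 concludes. Three proofs are deferred to the appendix.

In asymptotic statements $n\to\infty$, the parameters $s\ge1,L,a,\sigma$ may depend on $n$, and we assume $n\ge(2s+1)L$. In proofs we rescale so that $\sigma=1$, and we pass to subsequences freely.

## 2. Preconditioners and the Lasso

Let $X\in\mathbb R^{n\times(n-1)}$ have entries $1\{i>j\}$, and let $\tilde X$ and $\tilde Y$ be the centered versions of $X$ and $Y$. For a matrix $F$ with $n$ columns and $\lambda>0$, the preconditioned fused Lasso is

$$\hat\theta=\mathop{\rm argmin}_b\ \tfrac12\|F\tilde Y-F\tilde Xb\|_2^2+\lambda\|b\|_1. \tag{3}$$

Put $z=\Delta Y$. Since $\tilde Y=\tilde Xz$, the loss equals $\frac12(z-b)^TG(z-b)$ with $G=\tilde X^TF^TF\tilde X$. Every positive semidefinite $G$ arises in this way: as $\Delta\tilde X=I$, one can take $F=G^{1/2}\Delta$. The Puffer Transformation makes the columns of $F\tilde X$ orthonormal, so it gives $G=I$. A vector $b$ solves (3) if and only if

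$$G(z-b)\in\lambda\,\partial\|b\|_1. \tag{4}$$

**Definition 3 (Lag Preconditioner).** Let $M$ be a random lag in $\{1,\dots,h\}$, with $p_m=P(M=m)$, $p_1>0$ and $\nu=EM$. The *lag-preconditioned fused Lasso* is $\hat\theta=\Delta\hat\mu$, where $\hat\mu$ minimizes

$$\frac1{2\nu}\sum_{m=1}^hp_m\sum_{i=1}^{n-m}\big[(y_{i+m}-y_i)-(\mu_{i+m}-\mu_i)\big]^2+\lambda\|\Delta\mu\|_1 .$$

This is (3) with the banded matrix

$$G_{jk}=\frac1\nu\sum_m p_m\,\#\{1\le i\le n-m:\ i\le\min(j,k),\ i+m>\max(j,k)\}. \tag{5}$$

Since $G\succeq(p_1/\nu)I$, the solution $\hat\theta$ is unique.

**Property 1.** *Let $M$ be uniform on $\{1,\dots,h\}$. Then $h=1$ gives the estimator of Qian and Jia, and $h=n-1$ gives the jumps of the FLSA with a rescaled $\lambda$.*

Indeed, $G=I$ when $h=1$, and $\sum_{i<l}(u_l-u_i)^2=n\|u-\bar u\|_2^2$ for every $u\in\mathbb R^n$. The good choices of $h$ will lie between these extremes.

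For a linear form $U$ in $\epsilon$, let $\|U\|$ be the Euclidean norm of its coefficients. We repeatedly use

$$P(U\ge x)\le\exp\{-x^2/(2\sigma^2\|U\|^2)\},\qquad x>0. \tag{6}$$

Put $W=G\Delta\epsilon$, so that $W_j=\nu^{-1}\sum_{i\le j<l}p_{l-i}(\epsilon_l-\epsilon_i)$. For $h\le j\le n-h$ this reads

$$W_j=\frac1\nu\sum_{k=1}^hP(M\ge k)\,(\epsilon_{j+k}-\epsilon_{j+1-k}). \tag{7}$$

For the other $j$ the coefficients are no larger in absolute value. Since $\sum_kP(M\ge k)=\nu$,

$$\|W_j\|^2\le2/\nu\quad\text{for all }j. \tag{8}$$

Define $\rho(d)=E(M-d)_+/\nu$ and $\omega_t=\operatorname{sign}(\theta_t^*)$. For $j\notin S$ put

$$R_j=W_j-\sum_{t\in S}\rho(|j-t|)W_t,\qquad \gamma_j=1-\sum_{t\in S}\rho(|j-t|).$$

Let $\omega(j)$ be the sign of a jump nearest to $j$, with $\omega(j)=1$ if $S$ is empty. The next lemma is the primal-dual witness construction (Wainwright, 2009) for this design.

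**Lemma 1.** *Suppose that all blocks have length at least $h$, all jumps have size at least $a$, and $0<\lambda<a$. Then $\hat\theta=_s\theta^*$ whenever*

$$\omega_tW_t>-(a-\lambda)\quad\text{for all }t\in S, \tag{9}$$

$$-\lambda\le\omega(j)R_j\le\lambda\gamma_j\quad\text{for all }j\notin S. \tag{10}$$

*In particular, (10) holds at $j$ if $|R_j|\le\lambda\gamma_j$.*

*Proof.* Each $t\in S$ lies in $[h,n-h]$, so (5) gives $G_{jt}=\rho(|j-t|)$ for all $j$. In particular $G_{SS}=I$. Put $b_t=\theta_t^*+W_t-\lambda\omega_t$ on $S$ and $b_j=0$ elsewhere. By (9), $b$ has the signs of $\theta^*$. The vector $G(z-b)=W+G(\theta^*-b)$ equals $\lambda\omega_t$ at $t\in S$. At $j\notin S$ it equals

$$V_j=R_j+\lambda\sum_{t\in S}\rho(|j-t|)\omega_t .$$

Only the closest jump on each side of $j$ can contribute to the sum, and $\rho$ is nonincreasing. Hence $\omega(j)$ times the sum lies in $[0,1-\gamma_j]$. By (10), $|V_j|\le\lambda$, so $b$ satisfies (4). The last claim holds because $\gamma_j\le1$. ∎

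## 3. Limits of Preconditioning

Let $\xi_1,\xi_2,\dots$ be i.i.d. $N(0,1)$. For $x>0$ define

$$q_K(x)=P(\xi_1+\dots+\xi_k\le kx\ \text{ for all }1\le k\le K),$$

with $q_0=1$ and $q=q_\infty$. By the formula of Sparre Andersen (Feller, 1971, Section XII.7), a random walk $(U_k)$ with i.i.d. steps stays nonpositive forever with probability $\exp\{-\sum_kk^{-1}P(U_k>0)\}$. Thus

$$q(x)=e^{-\psi(x)},\qquad\psi(x)=\sum_{k\ge1}\frac{\bar\Phi(x\sqrt k)}k .$$

The function $\psi$ is continuous and decreasing, with $\psi(0+)=\infty$. As $x\to\infty$ we have $\psi(x)\sim\bar\Phi(x)$, because the terms with $k\ge2$ sum to $O(e^{-x^2})$. Put

$$Q=q\big(a/(2\sigma)\big)^{2s}=\exp\{-2s\,\psi(a/(2\sigma))\}.$$

The first lower bound applies to every estimator.

**Theorem 1.** *If $L\to\infty$, then $1-P_{\rm all}\ge(1-o(1))(1-Q)$.*

*Proof.* Let $\tau_1,\dots,\tau_s$ be independent, with $\tau_k$ uniform on $J_k=\{(2k-1)L,\dots,2kL\}$. Put $\mu_i^*=a\sum_k1\{i>\tau_k\}$, so that $\mu^*\in\Theta$. The means on $((2k-1)L,2kL]$ depend only on $\tau_k$, and all other means are fixed. The Bayes rule for recovering $(\tau_k)$ therefore maximizes the likelihood separately for each $k$, and its $s$ successes are independent.

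Let $x=a/2$ and $K=\lfloor\sqrt L\rfloor$. With probability at least $1-2K/L$, both $\tau_k-K$ and $\tau_k+K$ lie in $J_k$. Given such a value $\tau_k=t$, compare the likelihood at $t$ with that at $t\pm d$. Success requires

$$-\sum_{i=t+1}^{t+d}\epsilon_i\le dx\quad\text{and}\quad\sum_{i=t-d+1}^{t}\epsilon_i\le dx\qquad(1\le d\le K),$$

an event of probability $q_K(x)^2$. Hence

$$P_{\rm all}\le(1-f')^s,\qquad f'=(1-2K/L)\big(1-q_K(x)^2\big).$$

Let $f=1-q(x)^2$, so that $f'\le f$. We claim that $f'/f\to1$. If $x$ is bounded away from zero, this follows from $f\ge\bar\Phi(x)$ and

$$0\le q_K(x)-q(x)\le\sum_{k>K}e^{-kx^2/2}=o(\bar\Phi(x)).$$

If $x\to0$, then $\limsup q_K(x)\le q(c)$ for every $c>0$, so $f'\to1$. This proves the claim. Finally, concavity of $u\mapsto1-(1-u)^s$ gives $1-(1-f')^s\ge(f'/f)(1-Q)$. ∎

The second lower bound applies to every preconditioner. No structure is assumed on $F$.

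**Theorem 2.** *Let $s\ge2$ and $n/L\to\infty$. If $a^2L\le(4-\eta)\sigma^2\log(n/L)$ for a fixed $\eta\in(0,4)$, then $\limsup P_{\rm pre}\le1/2$.*

The proof, in Appendix A, uses only the zero signal and single bumps on disjoint intervals of length $L$. Within that family, thresholding the interval sums already succeeds when $a^2L\ge(2+\eta)\sigma^2\log(n/L)$, which is the classical scan threshold (Arias-Castro, Donoho and Huo, 2005). The constant 4 thus comes from the form of the estimator (3).

## 4. Lag-Preconditioned Fused Lasso

We begin with uniform lags. The key fact is that the noise in (10) becomes less harmful as one moves away from a jump.

**Lemma 2.** *Let $M$ be uniform on $\{1,\dots,h\}$, and let all blocks have length at least $2h-1$. If $j$ is at distance $d\in\{1,\dots,h-1\}$ from $S$, then $\gamma_j>0$ and*

$$\frac{\|R_j\|^2}{\gamma_j^2}\le4\Big[\frac1d+\frac1{2h+1-d}-\frac{2(2h+1)}{3h(h+1)}\Big]\le\frac4d .$$

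Appendix B contains the proof.

**Theorem 3.** *Suppose that $\mu^*$ has $s$ jumps, all of size at least $a$, and that all blocks have length at least $2h-1$. Let $M$ be uniform on $\{1,\dots,h\}$ and $0<\lambda<a$. Then $\hat\theta$ fails to recover the pattern with probability at most*

$$4s\sum_{d=1}^{h-1}e^{-d\lambda^2/(8\sigma^2)}+2(n-1-s)\,e^{-(h+1)\lambda^2/(8\sigma^2)}+s\,e^{-(h+1)(a-\lambda)^2/(8\sigma^2)}. \tag{11}$$

*The same holds for any independent errors with $Ee^{u\epsilon_i}\le e^{\sigma^2u^2/2}$ for all real $u$.*

*Proof.* Here $\nu=(h+1)/2$, so $\|W_j\|^2\le4/(h+1)$ by (8). We apply (6) to the conditions of Lemma 1. For each $d<h$ at most $2s$ indices are at distance $d$ from $S$, and Lemma 2 gives the first term. At all other $j\notin S$ we have $R_j=W_j$ and $\gamma_j=1$, which gives the second term. Condition (9) gives the third. The only property of the noise used is (6), which also holds for sub-Gaussian errors. ∎

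For $h=1$ there is no restriction on the blocks. If $a\ge2\lambda$, then (11) is at most $2ne^{-\lambda^2/(4\sigma^2)}$, which is (2) with the exponent doubled.

For blocks of length at least $L$, take $h=\lceil L/2\rceil$. Each term of (11) is at most $\alpha/3$ if

$$\lambda^2=\sigma^2\max\Big\{8\log\Big(1+\frac{12s}\alpha\Big),\ \frac{16}L\log\frac{6n}\alpha\Big\},\qquad a\ge\lambda+4\sigma\sqrt{\frac{\log(3s/\alpha)}L}. \tag{12}$$

Once $L\ge\log n$, the required jump size is bounded independently of $n$, whatever the directions of the jumps.

To reach the sharp constants we give more weight to long lags. For an integer $r\ge1$, take

$$h=L,\qquad P(M\le m)=(m/L)^r\quad(1\le m\le L). \tag{13}$$

Then $M$ has the law of $\lceil LU\rceil$, where $U$ is the maximum of $r$ independent uniform variables on $[0,1]$. Hence

$$\nu\ge\frac{rL}{r+1}\ge\frac L2,\qquad p_m\le\frac rL. \tag{14}$$

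**Lemma 3.** *Use the lags (13), and let all blocks have length at least $L$. Let $j\notin S$ be at distance $d<L$ from a nearest jump $t$. Let $\bar\epsilon_j$ be the average of $\epsilon_i$ over $\min(j,t)<i\le\max(j,t)$. Then:*

*(a) $\nu\gamma_j/d\ge\max\{2^{-r-2},\,1-2dr/L\}$;*

*(b) $\|\nu R_j/d\|\le7/\sqrt d$;*

*(c) $\nu R_j/d=-2\operatorname{sign}(j-t)\,\bar\epsilon_j+E_j$, where $E_j$ is a linear form with $\|E_j\|\le6\sqrt{r/L}$.*

Appendix C contains the proof. By (a) and (c), the optimality conditions near a jump compare a running average of the noise with about $\lambda/2$. For $\lambda$ close to $a$, these are the likelihood comparisons in the proof of Theorem 1. The next theorem quantifies this.

**Theorem 4.** *Use the lags (13). Let $0<\delta\le a/4$ and $\lambda=a-\delta$, and let $K$ be an integer with $0\le K\le L/(4r)$. Put*

$$x=\frac{\lambda(1-2Kr/L)-\delta}{2\sigma}>0,\qquad\kappa=\frac{4^{-r}}{1568}.$$

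*For every $\mu^*\in\Theta$, the estimator $\hat\theta$ fails to recover the pattern with probability at most*

$$\big[1-q_K(x)^{2s}\big]+2n\,e^{-\nu\lambda^2/(4\sigma^2)}+(4K+1)s\,e^{-L\delta^2/(392r\sigma^2)}+4s\sum_{d>K}e^{-\kappa d\lambda^2/\sigma^2}. \tag{15}$$

*Proof.* We verify the conditions of Lemma 1. By (8) and (14), condition (9) fails with probability at most $se^{-L\delta^2/8}$. For $j\notin S$, let $d$ be its distance to $S$. There are three cases.

(i) If $d\ge L$, then $R_j=W_j$ and $\gamma_j=1$. By (8), these indices contribute the second term of (15).

(ii) If $K<d<L$, Lemma 3(a,b) gives $\|R_j\|/\gamma_j\le28\cdot2^r/\sqrt d$. Each $d$ occurs at most $2s$ times, so these indices contribute the fourth term.

(iii) If $d\le K$, Lemma 3(b) gives $\|R_j\|\le7\sqrt d/\nu\le14/\sqrt L$. Using also Lemma 3(c) and $\lambda\ge\delta$, each of the events $\omega_tR_j<-\lambda$ and $\omega_tE_j>\delta$ has probability at most $e^{-L\delta^2/(392r)}$. There are at most $4Ks$ such events. Together with the failure of (9), they account for the third term.

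Outside these events, Lemma 3(a,c) shows that (10) holds at an index of case (iii) as soon as

$$-\omega_t\operatorname{sign}(j-t)\,\bar\epsilon_j\le x. \tag{16}$$

The windows $(t-K,t]$ and $(t,t+K]$, for $t\in S$, are disjoint. By independence and symmetry of the noise, all the inequalities (16) hold with probability $q_K(x)^{2|S|}\ge q_K(x)^{2s}$. ∎

We can now identify the threshold for the best preconditioner. Define

$$a_*=\sigma\sqrt{\max\Big\{8\log s,\ \frac{4\log n}L\Big\}}.$$

**Theorem 5.** *Assume $\log s=o(L\log n)$, and fix $\eta\in(0,1)$.*

*(i) If $a\ge(1+\eta)a_*$ and $a/\sigma\to\infty$, then $P_{\rm pre}\to1$. This is attained by the lags (13) with $\lambda=(1-\zeta)a$, where $r$ and $\zeta$ depend only on $\eta$.*

*(ii) If $s\ge2$, $a\le(1-\eta)a_*$ and $a_*/\sigma\to\infty$, then $\limsup P_{\rm pre}\le1/2$.*

The assumption holds for every $s$ if $L\to\infty$, and for every $L$ if $s=n^{o(1)}$.

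*Proof.* (i) Choose $\zeta\in(0,1/4)$ and $r$ such that

$$(1-3\zeta)(1+\eta)>1,\qquad\frac r{r+1}(1-\zeta)^2(1+\eta)^2>1,$$

and apply Theorem 4 with $\delta=\zeta a$. The second term of (15) tends to zero by (14).

Suppose that $L\to\infty$. Fix $K$ with $\kappa K(3/4)^2\ge1$. Since $s\le e^{a^2/8}$ and $a\to\infty$, the third and fourth terms tend to zero. Eventually $x\ge(1-3\zeta)a/2$, so the first term is at most

$$2sKe^{-x^2/2}\le2K\exp\Big\{\frac{a^2}8\big[(1+\eta)^{-2}-(1-3\zeta)^2\big]\Big\}\to0 .$$

Suppose instead that $L$ is bounded. Then $\log s=o(\log n)=o(a^2)$. With $K=0$ the first term vanishes, and the third and fourth tend to zero.

(ii) Suppose first that $a_*^2=8\log s$. Then $s\to\infty$. Also $(\log n)/(2L)\le\log s=o(L\log n)$, which forces $L\to\infty$. Since $s\bar\Phi(a/2)\to\infty$, we have $Q\to0$, and Theorem 1 gives $P_{\rm pre}\le P_{\rm all}\to0$.

Otherwise $a_*^2=4(\log n)/L\to\infty$. Then $\log(n/L)\sim\log n$, and Theorem 2 applies. ∎

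A threshold does not describe the critical window, nor the case of a bounded signal-to-noise ratio. Our main theorem covers both, and it compares preconditioning with every other estimator.

**Theorem 6.** *Assume $L\to\infty$ and $\liminf a^2L/(\sigma^2\log n)>4$.*

*(i) If $(a/\sigma)^4=o(L)$, then*

$$1-P_{\rm pre}\ \sim\ 1-P_{\rm all}\ \sim\ 1-Q .$$

*This is attained by the lags (13), with a large fixed $r$ and $\lambda=\max\{a-\sigma L^{-1/4},\,3a/4\}$.*

*(ii) If $\log^2s=o(L)$, then $P_{\rm pre}=Q+o(1)$ and $P_{\rm all}=Q+o(1)$.*

*Proof.* (i) By Theorem 1 and $P_{\rm pre}\le P_{\rm all}$, it suffices to bound the failure probability of the stated estimator by $(1+o(1))(1-Q)$, uniformly on $\Theta$. This is trivial if $Q\to0$, so assume that $Q$ is bounded away from zero. Then so is $a$, and for some constant $c>0$,

$$1-Q\ge Q\log(1/Q)\ge2sQ\,\bar\Phi(a/2)\ge c\,s\,e^{-a^2}. \tag{17}$$

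Fix $r$ with $\liminf\frac r{r+1}a^2L/\log n>4$. For large $n$, Theorem 4 applies with $\delta=L^{-1/4}$ and $K=\lfloor L^{1/4}\rfloor$. Since $\lambda/a\to1$, eventually $\nu\lambda^2/4\ge\log n+c'a^2L$ for some $c'>0$. Divided by $se^{-a^2}$, the last three terms of (15) are at most

$$2e^{a^2-c'a^2L},\qquad(4K+1)e^{a^2-\sqrt L/(392r)},\qquad4e^{a^2}\sum_{d>K}e^{-9\kappa da^2/16}.$$

All three tend to zero, because $a$ is bounded below, $a^2=o(\sqrt L)$ and $K\to\infty$. By (17), these terms of (15) are $o(1-Q)$.

For the first term, note that

$$0\le a(a/2-x)\le a\delta+a^2Kr/L\to0 .$$

It follows that $\psi(x)/\psi(a/2)\to1$. For bounded $a$ this is continuity of $\psi$. For $a\to\infty$ it follows from $\psi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$. Concavity of $u\mapsto1-e^{-u}$ now gives

$$1-q_K(x)^{2s}\le1-e^{-2s\psi(x)}\le\frac{\psi(x)}{\psi(a/2)}(1-Q)=(1+o(1))(1-Q).$$

(ii) If $a^4=o(L)$, use (i). Otherwise we may assume $a^4\ge cL$ for some $c>0$. Then $a\to\infty$ and $\log s=o(a^2)$, so $Q\to1$. Moreover, eventually $a\ge(1+\eta)a_*$ for some $\eta\in(0,1)$. Theorem 5(i) gives $P_{\rm pre}\to1$, and hence $P_{\rm all}\to1$. ∎

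For example, fix $a,\sigma,s$, and let $L\ge C\sigma^2(\log n)/a^2$ with $C>4$. The worst-case recovery probability of the lag-preconditioned fused Lasso then tends to $Q\in(0,1)$, and no estimator has a larger limit. The constant 4 cannot be lowered: $Q>1/2$ for large $a/\sigma$, while Theorem 2 applies when $s\ge2$ and $L\sim C\sigma^2(\log n)/a^2$ with $C<4$.

When $s\to\infty$ we have $Q=\exp\{-2s\bar\Phi(a/(2\sigma))\}+o(1)$. Theorem 6 then describes the whole transition around $a=\sigma\sqrt{8\log s}$.

## 5. Numerical Examples

The figures for our estimator in this section are evaluations of proved bounds. No simulation was run.

Consider first the example of Qian and Jia (2012, Section 5), where $n=430$, $s=6$, $L=10$, $a=1.9$ and $\sigma=0.25$. With the best $\lambda$ chosen separately for each data set, they report recovery frequencies of about $0$ for the FLSA and $0.926$ for the Puffer Transformation.

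Take uniform lags with $h=5$ and the fixed value $\lambda=1.35$. By (7), $\|W_j\|^2\le22/45$. Lemma 2 bounds $\|R_j\|^2/\gamma_j^2$ by $3.43$ at distance one, and by $1.47$ at distances two to four. Using exact Gaussian tails in Lemma 1, the failure probability is at most

$$6\bar\Phi(3.14)+12\bar\Phi(2.91)+84\bar\Phi(4.45)+860\bar\Phi(7.7)<0.03 .$$

The four terms cover condition (9), the upper constraints at distance one, the other constraints within distance four, and all remaining constraints. The pattern is therefore recovered with probability above $0.97$.

The gain is larger for long blocks. Let $n=10^6$, $s=10$ and $L=1000$. The bound (2) needs $a>23\sigma$ to guarantee probability $0.95$. By Theorem 3 with $h=500$ and $\lambda=7.4\sigma$, it is enough that $a\ge7.8\sigma$.

## 6. Conclusions and Discussions

The FLSA compares all pairs of observations, and the Puffer Transformation compares only neighbors. Comparing pairs up to the block length keeps the problem convex, handles jumps of equal direction, and averages out the noise. Under the conditions of Theorem 5 no preconditioner has a lower threshold. Under those of Theorem 6 no estimator has an asymptotically higher worst-case recovery probability.

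Two questions are not settled here. First, the optimal tuning uses $a$, $L$ and $\sigma$, and Theorem 2 does not cover a preconditioner or penalty chosen from the data. Second, when $L$ is bounded and $s$ is a positive power of $n$, Theorem 2 and (12) show that the threshold for $P_{\rm pre}$ has order $\sigma\sqrt{\log n}$, but they do not identify its constant.

## Appendix

### A. Proof of Theorem 2

We need a classical fact from signal detection (see, e.g., Arias-Castro, Donoho and Huo, 2005), and include its proof.

**Lemma 4.** *Fix $\zeta\in(0,1/2)$. Let $u_1,\dots,u_m$ be orthonormal and $v=(1-\zeta)\sqrt{2\log m}$. The total variation distance between $N(0,I)$ and $m^{-1}\sum_kN(vu_k,I)$ tends to zero as $m\to\infty$.*

*Proof.* Under $N(0,I)$, the likelihood ratio is $Z=m^{-1}\sum_ke^{v\xi_k-v^2/2}$ with i.i.d. standard normal $\xi_k$. Let $Z'$ retain only the terms with $\xi_k\le\tau=\sqrt{2\log m}$. Then $E(Z-Z')=\bar\Phi(\tau-v)\to0$, and

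$$\operatorname{Var}Z'\le m^{-1}e^{v^2}\bar\Phi(2v-\tau)\le e^{-(\tau-v)^2}\to0 .$$

Since $EZ=1$, we obtain $E|Z-1|\to0$. ∎

Fix any positive semidefinite $G$ and any $\lambda>0$. Put $g_j=\Delta^TGe_j$, where $e_j$ is the $j$th coordinate vector, and $T_j=(Gz)_j=\langle g_j,Y\rangle$. As before, $W=G\Delta\epsilon$. Let $N=\lfloor n/L\rfloor$ and $B_k=((k-1)L,kL]$ for $1\le k\le N$. For $1\le k<N$ define

$$\alpha_k=|\langle g_{kL},1_{B_k}\rangle|,\qquad\beta_k=|\langle g_{kL},1_{B_{k+1}}\rangle| .$$

We show that the estimator either misses a bump or finds a jump in pure noise.

**Case 1: $\beta_{k-1}+\alpha_k<2\lambda/a$ for some $2\le k<N$.** Take $\mu^*=a1_{B_k}\in\Theta$. Its jumps are at $t=(k-1)L$ and $t'=kL$. The matrix

$$H=\begin{pmatrix}G_{tt}&-G_{tt'}\\-G_{tt'}&G_{t't'}\end{pmatrix}$$

is positive semidefinite, so its row sums $c=(c_1,c_2)^T$ satisfy $c_1+c_2\ge0$. Since $\Delta1_{B_k}=e_t-e_{t'}$, we also have $|c_1|=\beta_{k-1}$ and $|c_2|=\alpha_k$.

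There is a probability vector $\pi$ such that

$$H\pi\ge0\ \text{ entrywise},\qquad\pi^Tc\le(|c_1|+|c_2|)/2. \tag{18}$$

If $c_1,c_2\ge0$, take $\pi=(1/2,1/2)^T$. If $c_1<0$, then $G_{tt'}>G_{tt}\ge0$, and we take $\pi$ proportional to $(G_{tt'},G_{tt})^T$. Then $H\pi$ is a positive multiple of $(0,\det H)^T$ and $\pi_2<1/2$, so (18) holds. The case $c_2<0$ is symmetric.

Suppose that a solution $b$ has the correct pattern. Then $w=(b_t,-b_{t'})^T$ has positive entries, and (4) gives

$$Hw+\lambda\binom11=\binom{T_t}{-T_{t'}}=ac+\binom{W_t}{-W_{t'}} .$$

Multiplying by $\pi^T$ and using (18) yields

$$\pi_1W_t-\pi_2W_{t'}\ge\lambda-a\pi^Tc>0 .$$

The left side is a centered Gaussian variable, so recovery has probability at most $1/2$.

**Case 2: $\beta_{k-1}+\alpha_k\ge2\lambda/a$ for all $2\le k<N$.** Fix $\zeta\in(0,1/2)$ with $2(1-\zeta)^2>\sqrt{4-\eta}$. Call $k$ *weak* if $\alpha_k+\beta_k<2(1-\zeta)\lambda/a$. A weak index satisfies $0\le\beta_k<2\lambda/a$. If $k\ge2$, it also satisfies

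$$\beta_k<2(1-\zeta)\lambda/a-\alpha_k\le\beta_{k-1}-2\zeta\lambda/a .$$

Hence a run of consecutive weak indices has at most $1+1/\zeta$ members. For large $N$ there is therefore a set $\mathcal K$ of non-weak indices, all of the same parity, with $m=|\mathcal K|\ge c_\zeta N$. Here $c_\zeta>0$ depends only on $\zeta$.

For $k\in\mathcal K$ let $u_k=(\pm1_{B_k}\pm1_{B_{k+1}})/\sqrt{2L}$, with signs chosen so that

$$\langle g_{kL},u_k\rangle=\frac{\alpha_k+\beta_k}{\sqrt{2L}}\ge\frac{\sqrt2(1-\zeta)\lambda}{a\sqrt L}.$$

These unit vectors have disjoint supports. With $v$ as in Lemma 4, for large $N$,

$$\langle g_{kL},vu_k\rangle\ge2(1-\zeta)^2\lambda\sqrt{\frac{\log m}{a^2L}}>\lambda .$$

So the event $\mathcal C=\{\max_j|T_j|\le\lambda\}$ has probability at most $1/2$ under each law $N(vu_k,I)$. By Lemma 4, it has probability at most $1/2+o(1)$ when $\mu^*=0$. By (4), $\mathcal C$ is exactly the event that $b=0$ is a solution. Thus the pattern of $0\in\Theta$ is recovered with probability at most $1/2+o(1)$.

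The $o(1)$ term is uniform in $G$ and $\lambda$, which proves the theorem. ∎

### B. Proof of Lemma 2

Only one jump $t$ is within distance $h-1$ of $j$, and both $t$ and $j$ lie in $[h,n-h]$. By reflection, assume $j=t+d$. Put $H=h(h+1)$, $u=d(2h+1-d)$ and $\rho=\rho(d)$. Since $P(M\ge k)/\nu=2(h+1-k)/H$, equation (7) gives

$$\|W_t\|^2=\|W_j\|^2=\frac{4(2h+1)}{3H},\qquad\gamma_j=1-\rho=\sum_{k=1}^d\frac{P(M\ge k)}\nu=\frac uH .$$

In $W_j-W_t$, each of $\epsilon_{t+1},\dots,\epsilon_{t+d}$ has coefficient $-2(2h+1-d)/H$. The other coefficients lie in $[0,2d/H]$. They sum to $2u/H$, because all the coefficients together sum to zero. Hence

$$\|W_j-W_t\|^2\le\frac4{H^2}\big[d(2h+1-d)^2+du\big]=\frac{4u(2h+1)}{H^2}.$$

As $W_j$ and $W_t$ have the same norm,

$$\|R_j\|^2=\|W_j-\rho W_t\|^2=(1-\rho)^2\|W_t\|^2+\rho\|W_j-W_t\|^2 .$$

Dividing by $\gamma_j^2$, we get

$$\frac{\|R_j\|^2}{\gamma_j^2}\le\frac{4(2h+1)}{3H}+\Big(1-\frac uH\Big)\frac{4(2h+1)}u=4\Big[\frac1d+\frac1{2h+1-d}-\frac{2(2h+1)}{3H}\Big].$$

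Finally, $1/(2h+1-d)\le1/(h+1)\le2(2h+1)/(3H)$. ∎

### C. Proof of Lemma 3

Let $t'$ be the closest jump on the other side of $j$, and $d'=|j-t'|$. If there is none, put $d'=\infty$ and omit the terms involving $t'$. In either case $d'\ge\max(d,L-d)$.

(a) We have $\nu(1-\rho(d))=E\min(M,d)$, and so

$$\nu\gamma_j=E\big[\min(M,d)-(M-d')_+\big].$$

The integrand is nonnegative, since $M\le L\le d+d'$. In particular,

$$\rho(d')\le1-\rho(d)\le d/\nu. \tag{19}$$

The event $\{M\le\lceil L/2\rceil\}$ has probability at least $2^{-r}$. On it $M\le d'$, so the integrand equals $\min(M,d)\ge Md/L$. Given this event, $M$ is the maximum of $r$ independent uniform variables on $\{1,\dots,\lceil L/2\rceil\}$, and has mean at least $L/4$. Thus $\nu\gamma_j\ge2^{-r-2}d$. By (14) we also have

$$\nu\gamma_j\ge dP(M\ge d)-dP(M>L-d)\ge d(1-2dr/L).$$

(b) and (c). Let $\Pi$ be the symmetric $n\times n$ stochastic matrix with off-diagonal entries $\Pi_{il}=p_{|i-l|}/2$, where $p_m=0$ for $m>L$. Comparing the pairs that enter $W_i$ and $W_{i-1}$ gives

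$$W_i-W_{i-1}=\frac1\nu\sum_{l\ne i}p_{|l-i|}(\epsilon_l-\epsilon_i)=\frac2\nu\big[(\Pi\epsilon)_i-\epsilon_i\big].$$

Sum this over $J=(\min(j,t),\max(j,t)]$, and use

$$R_j=(W_j-W_t)+(1-\rho(d))W_t-\rho(d')W_{t'} .$$

With $w=\Pi1_J/d$, we obtain

$$\frac\nu dR_j=2\operatorname{sign}(j-t)\big(\langle w,\epsilon\rangle-\bar\epsilon_j\big)+U,\qquad U=\frac\nu d\big[(1-\rho(d))W_t-\rho(d')W_{t'}\big].$$

By (8), (14) and (19), $\|U\|\le2\sqrt{2/\nu}\le4/\sqrt L$.

The entries of $w$ are nonnegative, sum to one, and are at most $1/d$. They are also at most $r/L$. To see this, recall that $L\le t\le n-L$. For $i\in J$, at most $d$ of the points $i\pm m$ with $1\le m\le L$ fall outside $[1,n]$, so $\Pi_{ii}\le dr/(2L)$. The off-diagonal entries contribute at most $dr/(2L)$ to any entry of $\Pi1_J$. Consequently

$$\|w\|_2^2\le\min\{1/d,\ r/L\}.$$

The forms $\langle w,\epsilon\rangle$ and $\bar\epsilon_j$ both have nonnegative coefficients, so $\|\langle w,\epsilon\rangle-\bar\epsilon_j\|^2\le2/d$. Hence

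$$\|\nu R_j/d\|\le2\sqrt{2/d}+4/\sqrt L\le7/\sqrt d,$$

which is (b). For (c), take $E_j=2\operatorname{sign}(j-t)\langle w,\epsilon\rangle+U$. Its norm is at most $2\sqrt{r/L}+4/\sqrt L\le6\sqrt{r/L}$. ∎
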